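# A Short Proof of Convergence Rates in Single Functional Index Quantile Regression with Missing Data, with a Correction to the Uniform Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kadiri, Mekki and Rabhi (2023) stated almost complete convergence rates for kernel estimators of a conditional distribution function, its derivatives and its quantiles, for independent functional data with responses missing at random. We derive these rates from one exponential bound and one deterministic inequality, both proved here. For a fixed index we need only the original small ball, smoothness, kernel and entropy hypotheses, with their tacit conventions made explicit. The theorem asserting uniformity in the index is false as printed, as we show by a counterexample. We prove its full conclusion under one additional condition. This condition holds whenever the covariate has a finite moment of some positive order and its projections have uniformly bounded densities.

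**Keywords:** almost complete convergence, bracketing, conditional quantile, functional single index, kernel estimator, missing at random

## 1. Introduction

In a single functional index model, a real response $Y$ is predicted from a curve $X$ through one projection $\langle\theta,X\rangle$. The index $\theta$ is usually chosen from the data, so error bounds are needed that hold for all candidate indices at once. Kadiri, Mekki and Rabhi (2023), cited below as KMR, considered this problem when some responses are missing at random (MAR). Their main result, Theorem 4.1, gives a rate for the derivatives of the estimated conditional distribution function, uniformly in the index, the curve and the response value.

Their proof follows the covering method of Ferraty, Laksaci, Tadj and Vieu (2010), which remains in use for functional data (Selk, 2022; Matsuoka and Torrent, 2026). The error is split into three terms, and one of these is split into seven more. Bernstein's inequality is applied repeatedly, and the denominator is treated by reference to Kadiri, Rabhi and Bouchentouf (2018). The quantile rate then uses a Taylor expansion of the estimator and rates for its derivatives. For vector covariates, another route goes through maximal inequalities for empirical processes (Einmahl and Mason, 2005; Xie, 2021).

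The proof below uses neither these decompositions nor empirical process theory. It rests on three observations.

1. **Only one random object needs to be controlled.** The estimator and all its derivatives are linear images of a weighted empirical distribution function.
2. **The summands of this function can be enclosed between finitely many nonnegative variables.** Discretisation errors then enter only through their expectations. The denominator is the case $y=+\infty$ of the numerator.
3. **The entropy hypotheses of KMR force polynomial covering numbers.** A net of any polynomially small radius therefore changes only the constant in the rate.

The tools are classical. Bracketing goes back to Blum (1955) and DeHardt (1971), and the exponential bound to Chernoff (1952). Nadaraya (1965) and Schuster (1969) reduced kernel estimators and their derivatives to the empirical distribution function by integration by parts. Härdle, Janssen and Serfling (1988) gave a unified treatment of uniform rates for functionals of a conditional distribution. The monotonicity argument for quantiles is that of Serfling (1980, Section 2.3). Our contribution is the combination of these tools with the third observation, and a correction of the statement.

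The correction cannot be avoided. Under the printed hypotheses of Theorem 4.1 of KMR, the estimator need not even be uniformly consistent (Proposition 4.1). We therefore add a condition, called (M), under which we obtain the stated rate, with all three suprema and for every order of derivative. Condition (M) is not needed for the pointwise results, nor for uniformity in $x$ and $y$ at a fixed index.

Section 2 describes the model. Section 3 proves the two lemmas and the pointwise rates. Section 4 contains the uniform theorem and the counterexample.

## 2. Model and estimator

### 2.1. The functional nonparametric framework

Let $(X_i,Y_i,\delta_i)_{1\le i\le n}$ be independent copies of $(X,Y,\delta)\in\mathcal H\times\mathbb R\times\{0,1\}$, where $\mathcal H$ is a Hilbert space. The response $Y_i$ is observed when $\delta_i=1$. Put $d_\theta(x,X)=|\langle\theta,x-X\rangle|$, and fix a regular version of

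$$F(\theta,y,x)=\mathbb P\big(Y\le y\mid\langle\theta,X\rangle=\langle\theta,x\rangle\big).$$

Its $l$-th derivative in $y$ is $F^{(l)}$, with $F^{(0)}=F$. For a fixed $\gamma\in(0,1)$, the conditional quantile is $\vartheta_\theta(\gamma,x)=\inf\{y:F(\theta,y,x)\ge\gamma\}$.

The arguments $\theta,x,y$ range over compact sets $\Theta_{\mathcal H},S_{\mathcal H}\subset\mathcal H$ and $S_{\mathbb R}\subset\mathbb R$. In the pointwise results the first two sets are singletons. The constants $c,C>0$ may change from line to line, but do not depend on $n,\theta,x,y$. Inequalities are understood for $n$ large enough.

### 2.2. The estimators

Let $K$ be a kernel, $H$ a distribution function, and $h=h_n$, $g=g_n$ positive bandwidths tending to zero. Write $\mathbb P_nV$ for the sample mean of a function $V$ of $(X,Y,\delta)$, and define the weight

$$w=w(\theta,x)=\delta\,K\big(d_\theta(x,X)/h\big).$$

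The estimators of KMR are

$$\hat F(\theta,y,x)=\frac{\mathbb P_n\big[w\,H((y-Y)/g)\big]}{\mathbb P_nw},\qquad \hat\vartheta_\theta(\gamma,x)=\inf\{y:\hat F(\theta,y,x)\ge\gamma\}.$$

They may be defined arbitrarily when $\mathbb P_nw=0$. For each $(\theta,x)$ we also use the unsmoothed distribution functions

$$G_n(y)=\frac{\mathbb P_n[w\,\mathbf 1\{Y\le y\}]}{\mathbb P_nw},\qquad G(y)=\frac{\mathbb E[w\,\mathbf 1\{Y\le y\}]}{\mathbb Ew}.$$

### 2.3. Assumptions on the functional variable

Fix open neighbourhoods $N_{\mathcal H}$ of $S_{\mathcal H}$ and $N_{\mathbb R}$ of $S_{\mathbb R}$.

**(C1)** $0\notin\Theta_{\mathcal H}$, and $\mathbb P(d_\theta(x,X)\le h)\ge c\,\phi(h)>0$ on $\Theta_{\mathcal H}\times S_{\mathcal H}$. We abbreviate $\phi(h_n)$ to $\phi$.

**(C2)** For each $\theta\in\Theta_{\mathcal H}$, $\mathbb P(\delta=1\mid\langle\theta,X\rangle,Y)=p(\theta,X)$, where $p(\theta,x)$ depends on $x$ only through $\langle\theta,x\rangle$. Moreover, $p\ge c$ on $\Theta_{\mathcal H}\times N_{\mathcal H}$.

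### 2.4. The nonparametric model

Fix an integer $l\ge0$ and exponents $\alpha_1,\alpha_2>0$.

**(C3)** $F^{(l)}$ exists on $\Theta_{\mathcal H}\times N_{\mathbb R}\times N_{\mathcal H}$ and satisfies there

$$|F^{(l)}(\theta,y_1,x_1)-F^{(l)}(\theta,y_2,x_2)|\le C\big(\|x_1-x_2\|^{\alpha_1}+|y_1-y_2|^{\alpha_2}\big).$$

## 3. Asymptotic study

We write $Z_n=\mathcal O_{a.co.}(u_n)$ if, for some $C$, the bound $|Z_n|\le Cu_n$ holds outside events whose probabilities are summable in $n$.

### 3.1. Pointwise almost complete convergence

The kernels satisfy the following conditions.

**(C4)** $K$ is measurable and $c\,\mathbf 1_{[0,1]}\le K\le\mathbf 1_{[0,1]}$.

**(C5)** $H$ has a density $H^{(1)}$ with $\int|v|^{\alpha_2}H^{(1)}(v)\,dv<\infty$. If $l\ge1$, this density has compact support and $l$ continuous derivatives.

*Comments on the hypotheses.*

1. In the labels of KMR, (C1) follows from (H1) and (U1), and (C2) is their MAR model with (H8). Condition (C3) is (H2)(i) or (U3) for $l=0$, and (H4) or (U5) for $l\ge1$. Conditions (C4) and (C5) come from (H7) and (H5). The normalisation $K\le1$ does not change the estimator.
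2. We have made explicit three conventions on which their proofs also rely. The kernel $K$ vanishes outside $[0,1]$. Positivity of $K$ and $p$ means a positive lower bound, which is automatic for continuous functions on compact sets. The Hölder conditions hold slightly beyond $S_{\mathbb R}$, where smoothing in $y$ evaluates $F$.

**Theorem 3.1.** *Fix $\theta$ and $x$. Assume (C1)–(C5) and $\log n/(n\phi)\to0$. Then*

$$\sup_{y\in S_{\mathbb R}}|\hat F^{(l)}(\theta,y,x)-F^{(l)}(\theta,y,x)|=\mathcal O(h^{\alpha_1}+g^{\alpha_2})+\mathcal O_{a.co.}\left(\sqrt{\frac{\log n}{ng^{2l}\phi}}\right).$$

For $l\ge1$ this gives Proposition 3.1 of KMR. For $l=0$ it gives their Theorem 3.1 without the factor $g^{-1/2}$, in agreement with the rate known for complete data (Ferraty, Laksaci and Vieu, 2006).

A *bracket* is a pair of measurable functions $0\le a\le b\le1$ of $(X,\delta)$. It *contains* $w$ if $a\le w\le b$, and its *width* is $\mathbb E(b-a)$.

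**Proof.** Apply Lemma 3.1 below with the single bracket $a=b=w$, and then Lemma 3.2. ∎

Both lemmas are stated for general $\Theta_{\mathcal H}$ and $S_{\mathcal H}$, and both use the following fact. By compactness, $\|\theta\|\ge c$ on $\Theta_{\mathcal H}$. Hence, when $d_\theta(x,X)\le h$, the point $x'=x+\langle\theta,X-x\rangle\theta/\|\theta\|^2$ satisfies

$$\langle\theta,x'\rangle=\langle\theta,X\rangle,\qquad\|x'-x\|\le Ch,\qquad x'\in N_{\mathcal H}.\tag{3.1}$$

**Lemma 3.1.** *Assume (C1), (C2) and (C4). Suppose that each weight $w(\theta,x)$, $(\theta,x)\in\Theta_{\mathcal H}\times S_{\mathcal H}$, is contained in one of $D_n$ brackets of width at most $C\phi\varepsilon_n$, where*

$$\varepsilon_n=\sqrt{\frac{\log(nD_n)}{n\phi}}\longrightarrow0.$$

*Then, with probability at least $1-8n^{-2}$, we have $\mathbb P_nw>0$ and $\|G_n-G\|_\infty\le C\varepsilon_n$ for all these $(\theta,x)$.*

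Since $n\phi\varepsilon_n=\log(nD_n)/\varepsilon_n\to\infty$, a width of order $1/n$ is always small enough.

**Proof.** By (3.1) and the hypotheses, $\mathbb Ew=\mathbb E[p(\theta,X)K(d_\theta(x,X)/h)]\ge c\phi$.

Divide the points $y\in(-\infty,+\infty]$ into at most $n+1$ groups according to the value of $\lfloor n\mathbb P(Y\le y)\rfloor$. Within a group the events $\{Y\le y\}$ are nested. Their intersection $I^-$ and their union $I^+$ therefore satisfy $\mathbb P(I^+\setminus I^-)\le1/n$. Thus each $f=w\mathbf 1\{Y\le y\}$ lies between variables $f^-=a\mathbf 1_{I^-}$ and $f^+=b\mathbf 1_{I^+}$, with

$$\mathbb E(f^+-f^-)\le C\phi\varepsilon_n+1/n\le C\varepsilon_n\mathbb Ew,\qquad\text{and hence}\qquad\mathbb Ef^\pm\le C\,\mathbb Ew.$$

There are at most $2(n+1)D_n$ variables $f^\pm$.

If $0\le V\le1$ and $|\lambda|\le1$, then $e^{\lambda V}\le1+\lambda V+\lambda^2V$, so $\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2\mathbb EV}$. Independence and Markov's inequality, with $\lambda=\pm\varepsilon_n$, give

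$$\mathbb P\big(|\mathbb P_nV-\mathbb EV|>\varepsilon_n(\mathbb EV+3\phi)\big)\le2e^{-3n\phi\varepsilon_n^2}=2(nD_n)^{-3}.$$

Apply this to all the $f^\pm$. Outside an event of probability at most $8n^{-2}$, every $f$ satisfies

$$\mathbb P_nf-\mathbb Ef\le(\mathbb P_nf^+-\mathbb Ef^+)+\mathbb E(f^+-f^-)\le C\varepsilon_n\mathbb Ew,$$

and $f^-$ gives the same bound for $\mathbb Ef-\mathbb P_nf$. The case $y=+\infty$ is $f=w$, so $\mathbb P_nw\ge\mathbb Ew/2>0$. Finally,

$$|G_n(y)-G(y)|=\frac{|(\mathbb P_nf-\mathbb Ef)-G(y)(\mathbb P_nw-\mathbb Ew)|}{\mathbb P_nw}\le C\varepsilon_n.\qquad∎$$

**Lemma 3.2.** *Assume (C1)–(C5). For every $(\theta,x)\in\Theta_{\mathcal H}\times S_{\mathcal H}$ with $\mathbb P_nw>0$,*

$$\sup_{y\in S_{\mathbb R}}|\hat F^{(l)}(\theta,y,x)-F^{(l)}(\theta,y,x)|\le Cg^{-l}\|G_n-G\|_\infty+C(h^{\alpha_1}+g^{\alpha_2}).$$

**Proof.** Fix $y\in S_{\mathbb R}$. For bounded measurable $\psi$, put

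$$T\psi=g^{-l}\int\psi(y-gv)H^{(l+1)}(v)\,dv,\qquad\text{so that}\qquad|T\psi|\le Cg^{-l}\|\psi\|_\infty.$$

Since $T\mathbf 1_{[u,\infty)}=g^{-l}H^{(l)}((y-u)/g)$, we have $TG_n=\hat F^{(l)}(\theta,y,x)$. It remains to compare $TG$ with $F^{(l)}(\theta,y,x)$.

By (C2), $\delta$ and $Y$ are independent given $\langle\theta,X\rangle$. Hence $G=\mathbb E[wF(\theta,\cdot,X)]/\mathbb Ew$, and Fubini's theorem gives

$$TG=\mathbb E[w\,TF(\theta,\cdot,X)]/\mathbb Ew.$$

On $\{w>0\}$ we may replace $X$ by the point $x'$ of (3.1). Integrating by parts $l$ times and using (C3) and (C5), we get

$$\begin{aligned}|TF(\theta,\cdot,x')-F^{(l)}(\theta,y,x)|&=\left|\int\big[F^{(l)}(\theta,y-gv,x')-F^{(l)}(\theta,y,x)\big]H^{(1)}(v)\,dv\right|\\&\le C\int\big(h^{\alpha_1}+|gv|^{\alpha_2}\big)H^{(1)}(v)\,dv\le C(h^{\alpha_1}+g^{\alpha_2}).\end{aligned}$$

For $l\ge1$, compact support removes the boundary terms and keeps $y-gv$ in $N_{\mathbb R}$. For $l=0$, the point $y-gv$ can leave $N_{\mathbb R}$ only when $|gv|\ge c$, and the bound on the integrand then follows from $0\le F\le1$. Averaging with weight $w/\mathbb Ew$ completes the proof. ∎

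### 3.2. Conditional quantile estimation

Let $l\ge1$. The next condition is (H9) of KMR, with the quantile located in $S_{\mathbb R}$ as in their proof.

**(Q)** For all $(\theta,x)\in\Theta_{\mathcal H}\times S_{\mathcal H}$, the point $\vartheta=\vartheta_\theta(\gamma,x)$ lies in $S_{\mathbb R}$, $F^{(j)}(\theta,\vartheta,x)=0$ for $1\le j<l$, and $F^{(l)}(\theta,\vartheta,x)\ge c$.

**Theorem 3.2.** *Assume (Q) and the hypotheses of Theorem 3.1, with (C3) at both orders $0$ and $l$. Then*

$$\hat\vartheta_\theta(\gamma,x)-\vartheta_\theta(\gamma,x)=\mathcal O\big((h^{\alpha_1}+g^{\alpha_2})^{1/l}\big)+\mathcal O_{a.co.}\left(\Big(\frac{\log n}{n\phi}\Big)^{1/(2l)}\right).$$

Since $g\to0$, this implies the rate in Theorem 3.2 of KMR.

**Proof.** We omit $\theta$ and $x$ from the notation. By (C3) and (Q), there is a constant $t_0>0$ such that the closed $t_0$-neighbourhood $S'$ of $S_{\mathbb R}$ lies in $N_{\mathbb R}$, and $F^{(l)}\ge c/2$ on $[\vartheta-t_0,\vartheta+t_0]$. By continuity, $F(\vartheta)=\gamma$. Taylor's formula and the monotonicity of $F$ give a constant $c_1>0$ such that

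$$F(\vartheta-t)\le\gamma-c_1t^l,\qquad F(\vartheta+t)\ge\gamma+c_1t^l\qquad(0\le t\le t_0).$$

Apply Theorem 3.1 at order $0$ on $S'$. Outside events of summable probability,

$$\sup_{S'}|\hat F-F|\le\Delta_n:=C\Big(h^{\alpha_1}+g^{\alpha_2}+\sqrt{\log n/(n\phi)}\Big).$$

With $t_n=(2\Delta_n/c_1)^{1/l}\to0$, it follows that $\hat F(\vartheta-t_n)<\gamma<\hat F(\vartheta+t_n)$. As $\hat F$ is nondecreasing, $|\hat\vartheta-\vartheta|\le t_n$. ∎

## 4. Uniform almost complete convergence and rate of convergence

Let $d_n^{S_{\mathcal H}}$ and $d_n^{\Theta_{\mathcal H}}$ be the covering numbers of $S_{\mathcal H}$ and $\Theta_{\mathcal H}$ by open balls of $\mathcal H$ of radius $r_n$. Put $d_n=d_n^{S_{\mathcal H}}d_n^{\Theta_{\mathcal H}}$.

### 4.1. Conditional distribution estimation

We use two more hypotheses of KMR.

**(C6)** $K$ is Lipschitz on $[0,1]$.

**(C7)** $r_n=\mathcal O(\log n/(ng))$, and $n^\nu g\to\infty$ for some $\nu\in(0,1)$. For some $m\ge0$, $\beta>0$ and $\xi>1$,

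$$\text{(i) }\log d_n<\frac{ng^m\phi}{\log n},\qquad\text{(ii) }\sum_n n^\beta d_n^{1-\xi}<\infty,\qquad\text{(iii) }ng^m\phi=\mathcal O\big((\log n)^2\big).$$

The added condition says that $X$ is rarely very close to the edge of the kernel window, relative to its norm.

**(M)** For some $k>0$, which may be arbitrarily large,

$$\sup_{\theta\in\Theta_{\mathcal H}}\sup_{x\in S_{\mathcal H}}\mathbb P\big(|d_\theta(x,X)-h|\le n^{-k}(1+\|X\|)\big)=\mathcal O(1/n).$$

*Comments on the hypotheses.*

1. Condition (C6) comes from (U2) of KMR. Condition (C7) follows from their (U4), with $m=1$, and also from their (U6), with $m=2l$. Their theorem cites "(A1)-(A4)", apparently meaning (U1)–(U4), while its proof uses (U6). Both readings are covered here.
2. Condition (M) holds if $\mathbb E\|X\|^s<\infty$ for some $s\in(0,1]$ and the variables $\langle\theta,X\rangle$ have uniformly bounded densities. Indeed, the probability in (M) is at most
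$$\mathbb P\big(1+\|X\|>n^{k/2}\big)+\mathbb P\big(|d_\theta(x,X)-h|\le n^{-k/2}\big)\le Cn^{-ks/2},$$
and one takes $k=2/s$. This covers every Gaussian $X$ with $\operatorname{Var}\langle\theta,X\rangle>0$ on $\Theta_{\mathcal H}$.

**Theorem 4.1.** *Under (C1)–(C7) and (M),*

$$\sup_{\theta\in\Theta_{\mathcal H}}\sup_{x\in S_{\mathcal H}}\sup_{y\in S_{\mathbb R}}|\hat F^{(l)}(\theta,y,x)-F^{(l)}(\theta,y,x)|=\mathcal O(h^{\alpha_1}+g^{\alpha_2})+\mathcal O_{a.co.}\left(\sqrt{\frac{\log\big(d_n^{S_{\mathcal H}}d_n^{\Theta_{\mathcal H}}\big)}{ng^{2l}\phi(h)}}\right).$$

**Proof.** By (i) and (iii), $\log d_n\le C\log n$. The terms of the series in (ii) tend to zero, so $\log d_n\ge c\log n$, and then (i) gives $\log n/(n\phi)\to0$. By Lemmas 3.1 and 3.2, it suffices to enclose the weights in at most $n^C$ brackets of width $\mathcal O(1/n)$.

By (C7), $r_n\le n^{-(1-\nu)/2}$. Fix an integer $q\ge2(k+1)/(1-\nu)$ and use the coverings numbered $n^q$ in place of $n$. They divide $\Theta_{\mathcal H}\times S_{\mathcal H}$ into at most $d_{n^q}\le n^{Cq}$ cells, of diameter at most $2n^{-k-1}$ in each coordinate.

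Choose a point $(t,z)$ in a cell, and put

$$R=n^{-k}(1+\|X\|),\qquad E=\{|d_t(z,X)-h|\le R\}.$$

For every $(\theta,x)$ in that cell,

$$|d_\theta(x,X)-d_t(z,X)|\le\|\theta-t\|\,\|x-X\|+\|t\|\,\|x-z\|\le CR/n.\tag{4.1}$$

Outside $E$, the two distances therefore lie on the same side of $h$. If both exceed $h$, both weights vanish. Otherwise $R<h-d_t(z,X)\le h$, and by (C6) the weights differ by at most $CR/(nh)\le C/n$. Hence the two functions

$$w(t,z)\pm(\mathbf 1_E+C/n),$$

truncated to $[0,1]$, form a bracket containing all the weights of the cell. Its width is $\mathcal O(1/n)$ by (M). ∎

The case $l=0$ gives the conclusion of Corollary 4.1 of KMR, again without the factor $g^{-1/2}$. The next result gives that of their Corollary 4.2.

**Corollary 4.1.** *Assume (Q) and the hypotheses of Theorem 4.1, with (C3) at both orders $0$ and $l\ge1$. Then*

$$\sup_{\theta\in\Theta_{\mathcal H}}\sup_{x\in S_{\mathcal H}}|\hat\vartheta_\theta(\gamma,x)-\vartheta_\theta(\gamma,x)|=\mathcal O\big((h^{\alpha_1}+g^{\alpha_2})^{1/l}\big)+\mathcal O_{a.co.}\left(\Big(\frac{\log d_n}{n\phi}\Big)^{1/(2l)}\right).$$

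**Proof.** In the proof of Theorem 3.2, the constants $t_0$ and $c_1$ do not depend on $(\theta,x)$. Use Theorem 4.1 there in place of Theorem 3.1, recalling that $\log d_n$ has the order of $\log n$. ∎

The two remarks below are not needed for the proofs above.

**Remark 4.1.** *If $\Theta_{\mathcal H}$ is finite, (M) can be omitted.* Let $\Lambda(u)$ be the total variation of $K(|\cdot|)$ on $(-\infty,u]$. It is nondecreasing, and bounded by (C4) and (C6). For each $\theta$, divide the points $x$ into $\mathcal O(n)$ groups according to $\lfloor n\,\mathbb E\Lambda(\langle\theta,x-X\rangle/h)\rfloor$.

Let $\Omega$ be the supremum minus the infimum of $\Lambda(\langle\theta,x-X\rangle/h)$ over one group. These variables increase with the real number $\langle\theta,x\rangle$, so monotone convergence gives $\mathbb E\Omega\le1/n$. Any two weights of the group differ by at most $\Omega$. For any $z$ in the group, $w(\theta,z)\pm\Omega$, truncated to $[0,1]$, is the required bracket.

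**Remark 4.2.** *The method also allows larger entropy.* Suppose that $l\ge1$, that $\log n/(ng^{2l}\phi)\to0$, and that $X$ is bounded and its projections have uniformly bounded densities. Then (C7)(iii) can be omitted from Theorem 4.1.

To see this, use the $d_n$ cells given by the coverings of radius $r_n$. As in (4.1), each weight of a cell differs from $w(t,z)$ by at most

$$C(r_n/h)\mathbf 1\{d_t(z,X)\le h\}+\mathbf 1\{|d_t(z,X)-h|\le Cr_n\},$$

which has mean $\mathcal O(r_n)$. With $D_n=d_n$, conditions (i) and (ii) give $\log(nD_n)\le C\log d_n$ and $\varepsilon_n\to0$. Also $r_n/(\phi\varepsilon_n)\le C\sqrt{\log n/(ng^2\phi)}\to0$. Lemmas 3.1 and 3.2 therefore apply.

### 4.2. The need for an additional condition

In Lemma 4.3 of KMR, the error from discretising $\theta$ is bounded by a normalised count of the observations in two kernel windows. That count is not centred and does not tend to zero. The following example shows that no other argument can close the gap.

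**Proposition 4.1.** *Fix $l\ge0$, $m\ge0$, and kernels satisfying (C4)–(C6) with $\alpha_2=1$. There are a model and bandwidths satisfying (C1)–(C7), for which the rate in Theorem 4.1 tends to zero, but the supremum in that theorem exceeds a positive constant with probability tending to one. In this model the projections have densities bounded by one, and $\log(1+\|X\|)$ has moments of all orders.*

**Proof.** *The model.* Let $e_0,e_1,\dots$ be an orthonormal basis of $\mathcal H=\ell^2$. Take independent variables $U,B,\delta,Y$, where $U$ is uniform on $(-\frac12,\frac12)$, $B$ and $\delta$ are Bernoulli with parameter $\frac12$, and $Y$ has the standard normal distribution function $\Phi$. Given these, let $J$ be uniform on $\{1,\dots,\lceil(\log|U|)^6\rceil\}$. Put

$$X=Ue_0+B\,2^Je_J,\qquad\Theta_{\mathcal H}=\Big\{\theta_\sigma=e_0+\sum_{j\ge1}\sigma_j2^{-j}e_j:\ \sigma_j\in\{0,1\}\Big\},$$

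with $S_{\mathcal H}=\{0\}$ and $S_{\mathbb R}=[1,2]$. The set $\Theta_{\mathcal H}$ is compact, and $\log(1+\|X\|)\le C(1+(\log|U|)^6)$ has all moments.

The projection $\langle\theta_\sigma,X\rangle=U+B\sigma_J$ has a density that is at most $1$ everywhere and at least $\frac12$ on $(-\frac12,\frac12)$. Thus

$$u\le\mathbb P(d_\theta(0,X)\le u)\le2u\qquad(0<u<\tfrac12),\tag{4.2}$$

and we take $\phi(u)=u$. Also $p=\frac12$ and $F(\theta,y,x)=\Phi(y)$, so (C1)–(C3) hold with $\alpha_1=\alpha_2=1$. Choose

$$g=\frac1{\log\log n},\qquad h=\frac{2(\log n)^2}{ng^m},\qquad r_n=\frac{\log n}{ng}.$$

Two indices whose sequences first differ at position $j$ are at a distance between $2^{-j}$ and $2^{1-j}$. Hence $d_n$ has the order of $1/r_n$, and $\log d_n\sim\log n$. Condition (C7) follows, for any $\beta$ and for $\xi$ large enough. Moreover, $\log n/(ng^{2l}\phi)\to0$.

*A bad index.* The probability that two observations with $|U_i|\le h$ have the same value of $J$ is at most $(2nh)^2(\log h)^{-6}$, which tends to zero. When there is no such pair, we can choose $\sigma$ so that $\sigma_{J_i}=\mathbf 1\{Y_i>0\}$ for every $i$ with $|U_i|\le h$. Since $U_i+1>h$ for all $i$, the weights at $(\theta_\sigma,0)$ are then

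$$\delta_i'K(|U_i|/h),\qquad\text{where }\delta_i'=\delta_i\big(1-B_i\mathbf 1\{Y_i>0\}\big).$$

Let $\tilde F$ be the estimator built from these weights, whether or not such a pair occurs.

The variables $(\delta',Y)$ are independent of $U$, and $\mathbb P(\delta'=1)=\frac38$. Given $\delta'=1$, the response has a distribution function $\Psi$ with

$$\Psi(y)=\Phi(y)+\tfrac13(1-\Phi(y))\qquad(y>0).$$

So $\tilde F$ has the law of the estimator at the fixed point $(e_0,0)$ in a model where the covariate $Ue_0$, the missingness indicator and a response with law $\Psi$ are independent. By Theorem 3.1, $\sup_{[1,2]}|\tilde F^{(l)}-\Psi^{(l)}|\to0$ in probability.

With probability tending to one, $\tilde F=\hat F(\theta_\sigma,\cdot,0)$ for some $\sigma$. Finally, $\sup_{[1,2]}|\Psi^{(l)}-\Phi^{(l)}|>0$, because $\Phi$ is not a polynomial on $[1,2]$. ∎

The example also meets the hypotheses of KMR that we did not need. The kernels can be any that they allow, $Y$ is integrable, and (4.2) gives their (H1) and two-sided condition (U1). Their lower entropy bound $(\log n)^2/(ng^m\phi)<\log d_n$ reads $\frac12<\log d_n$. Taking $m=1$ or $m=2l$ therefore refutes their Theorem 4.1 under either reading. The example further shows that, in the sufficient condition for (M), a moment of some positive order cannot be replaced by logarithmic moments.

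## 5. Conclusion

For independent data with responses missing at random, the rates for the conditional distribution function, its derivatives and its quantiles all follow from one bound on a weighted empirical distribution function. At a fixed index, the hypotheses of KMR suffice, read with the conventions of Section 3. Uniformity over an infinite set of indices can fail under those hypotheses. It holds, at the stated rate, once (M) is added.
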